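# THE LIMITS OF VARIANCE AND WIDTH VARIATION: CRITICAL DIMENSIONS FOR LAZY TRAINING OF DEEP TANH AND RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Letting initialization variances and widths depend on the layer gives great freedom over the mean field dynamics of a deep network. We determine how much this freedom can speed up training in the infinite-width, lazy regime. Suppose the inputs have equal norm and follow an Ahlfors regular distribution of intrinsic dimension $d$. Let $\kappa_m$ be the ratio of the first to the $m$-th eigenvalue of the tangent kernel. Up to a constant, it is the number of steps that population gradient descent needs to fit $m$ independent directions. We minimize $\kappa_m$ over all depths and all layerwise variances, widths and learning rates. The infimum has order $m^{\max(0,\,1-d^*/d)}$. The *critical dimension* $d^*$ is $3$ for feedforward and residual ReLU networks, $4$ for feedforward tanh networks and $5$ for residual tanh networks, where residual blocks have one hidden layer. For $d>d^*$, the depth needed to reach this order is $\Theta(m^{1/d})$ with ReLU and $\Theta(\log^2 m)$ with tanh. We also find the critical dimensions of tanh networks at every fixed depth. Finally, for residual tanh networks with $d>5$, we find the sharp tradeoff with gradient explosion: if explosion per unit of metric expressivity is at most $\Lambda_0\ge2$, the best $\kappa_m$ has order $m^{1-1/d}/\min(\Lambda_0,m^{2/d})^2$.

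## 1 INTRODUCTION

Deep mean field theory aims to choose an initialization without trial and error (Poole et al., 2016; Schoenholz et al., 2017; Yang and Schoenholz, 2017). Its early results attached a growth law for gradients to each architecture and activation. Anonymous (2018), cited below as DMFT, showed that these laws are not intrinsic. Variance variation (VV) and width variation (WV) can turn exponential growth into polynomial growth or remove it. That work compared power-law schedules experimentally and found one regime in which more gradient explosion went with better performance.

This leaves two questions. How fast can a network train under the best of *all* schedules? And which properties of the architecture and activation survive once the schedule is free?

We answer both for population gradient descent in the infinite-width, lazy regime. What survives is a critical dimension $d^*$. On regular data of intrinsic dimension at most $d^*$, a suitable schedule lets any prescribed number of directions be learned at comparable speeds. Above $d^*$, no schedule of any depth does so, and we find the optimal slowdown up to constant factors. On the sphere $S^d$ with $d\ge5$, for example, learning all frequencies up to $\ell$ takes at best

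- order $\ell^{d-3}$ steps with ReLU,
- order $\ell^{d-4}$ steps with a feedforward tanh network,
- order $\ell^{d-5}$ steps with a residual tanh network.

These gaps between architectures remain after each has been tuned without restriction.

The result also changes the role of gradient explosion. DMFT uses explosion and metric expressivity as separate predictors of performance. For residual tanh networks and $d>5$, we show that their *ratio* determines the best attainable training time. Raising the ratio speeds up training quadratically until the optimum is reached.

We do not treat finite width, feature learning or sample complexity.

## 2 TRAINING TIME AND THE FISHER SPECTRUM

Consider square loss with input distribution $\mu$. The Fisher matrix $\mathrm E_\mu[\nabla f\,\nabla f^T]$ has the same nonzero eigenvalues as the integral operator on $L^2(\mu)$ with kernel $\nabla f(x)\cdot\nabla f(x')$. Layerwise learning rates rescale the parameters.

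In the lazy infinite-width limit, this kernel converges to a deterministic tangent kernel $K$, and each gradient step multiplies the error by $I-\eta K$ (Jacot et al., 2018; Yang, 2020; Yang and Littwin, 2021). We take this limit as our model.

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $K$ tend to zero, so the full condition number discussed in DMFT is infinite in this limit. We use instead
$$\kappa_m:=\lambda_1/\lambda_m .$$

This ratio measures training time. Stability requires $\eta\lambda_1\le2$. Every $m$-dimensional space of errors contains a nonzero element orthogonal to the first $m-1$ eigenfunctions, and halving its norm takes at least $\kappa_m/4$ steps. Conversely, with $\eta=1/\lambda_1$, every error in the span of the first $m$ eigenfunctions is halved within $\lceil\kappa_m\rceil$ steps.

## 3 BACKGROUND

Networks tend to learn high frequencies slowly (Rahaman et al., 2019). For a shallow ReLU network on $S^d$, the eigenvalue at frequency $\ell$ has order $\ell^{-(d+1)}$ (Basri et al., 2019). The exponent is unchanged at every fixed depth, for feedforward networks (Bietti and Bach, 2021) and for residual networks (Belfer et al., 2024). Murray et al. (2023) relate the spectrum to the kernel's power series, and Yang and Salman (2019) explore its dependence on hyperparameters. The decay estimates in this line of work have constants that depend on the network. They therefore do not limit a network whose depth and variances are tuned to $\ell$.

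A second line of work takes depth to infinity. Hayou et al. (2019) analyze the edge of chaos, Hayou et al. (2021) study decaying residual branches, and Martens et al. (2021) shape the correlation map. Xiao et al. (2020) and Agarwal et al. (2021) show that depth can make the Gram matrix of a fixed finite sample well conditioned. This is compatible with our lower bounds, because a very narrow peak on the diagonal can contribute little to the operator on $L^2(\mu)$. Fourier features flatten the spectrum by changing the nonlinearity (Tancik et al., 2020).

Several of our ingredients have precedents. Bietti and Bach (2021) found exponents that halve with each layer for step activations. Our near-critical schedule uses the classical reciprocal calculation for branching processes (Athreya and Ney, 1972), whose link to deep kernels is developed by Liang and Tran-Bach (2022). Distortion inequalities that survive composition are standard in one-dimensional dynamics (Singer, 1978). Our normalized explosion is close to the square of the nonlinearity coefficient of Philipp and Carbonell (2018). To our knowledge, the bounds uniform over schedules and the matching optima are new.

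## 4 PRELIMINARIES

**Notations and Settings.** An input is a unit vector $x\in\mathbb R^{N^{(0)}}$, and $x^{(0)}=\sqrt{N^{(0)}}\,x$. For $1\le l\le L$,
$$x^{(l)}=\Pi^{(l)}x^{(l-1)}+V^{(l)}\phi\big(W^{(l)}x^{(l-1)}+b^{(l)}\big)+a^{(l)}.$$
The output is a random scalar affine function of $x^{(L)}$.

Parameters are independent centered Gaussians. Biases have variance $\sigma_\bullet^2$, and matrix entries have variance $\sigma_\bullet^2$ divided by the fan-in. Each of $\sigma_\pi,\sigma_v,\sigma_w,\sigma_a,\sigma_b$ is chosen freely at each layer, with $\sigma_v,\sigma_w>0$ and a nonzero readout variance. All hidden widths tend to infinity, in arbitrary fixed ratios.

In a *residual* network, $\Pi^{(l)}$ is a Gaussian projection or, where the width is unchanged, possibly the identity, which counts as $\sigma_\pi=1$. In a *feedforward* network this term is absent. The feedforward model has the same tangent kernels as an ordinary network with $L$ hidden layers.

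**Definition 4.1.** A *sigmoid* is a function $\phi(z)=\mathrm E\,\mathrm{erf}\big(z/(\sqrt2\,\xi)\big)$, where $\xi$ is a positive random variable and $1/\xi$ has all moments finite.

Examples include erf, $\frac2\pi\arctan$ and tanh. For tanh, $\xi$ has the Kolmogorov distribution (Andrews and Mallows, 1974; Stefanski, 1991).

**Definition 4.2.** For real $d>0$, a probability measure $\mu$ on the unit sphere is *$d$-regular* if
$$C_\mu^{-1}r^d\le\mu(B(x,r))\le C_\mu r^d\qquad(x\in\operatorname{supp}\mu,\ 0<r\le2).$$

This includes densities bounded above and below on compact $d$-dimensional submanifolds. Constants $c,C$, and those implicit in $\asymp$, may depend on $\phi$, $d$ and $C_\mu$. They depend on $L$ only in statements about fixed depth. They never depend on the schedule or the ambient dimension.

**Mean Field Quantities.** For two inputs, put $\rho=x\cdot x'$ and $u=1-\rho=|x-x'|^2/2\in[0,2]$. As in DMFT, $\mathbf p^{(l)}$ is the mean squared coordinate of $x^{(l)}$. The *metric expressivity* $\mathbf s^{(l)}$ is half the mean squared coordinate of $x^{(l)}-x'^{(l)}$.

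Let $\mathrm W\phi(q,r)=\mathrm E\,\phi(z)\phi(z')$ for centered Gaussians with variances $q$ and covariance $r$, and let $\mathrm V\phi(q)=\mathrm W\phi(q,q)$. In terms of $g_l(u)=\mathbf s^{(l)}/\mathbf p^{(l)}$, the mean field recurrences are $g_0(u)=u$ and
$$g_l=F_l\circ g_{l-1},\qquad F_l(s)=\alpha_ls+\gamma_lG_{q_l}(\beta_ls),\qquad G_q(s)=1-\frac{\mathrm W\phi(q,q(1-s))}{\mathrm V\phi(q)}.\tag{1}$$
Using the variances of layer $l$, the coefficients are given by
$$q_l=\sigma_w^2\mathbf p^{(l-1)}+\sigma_b^2,\qquad \mathbf p^{(l)}=\sigma_\pi^2\mathbf p^{(l-1)}+\sigma_v^2\mathrm V\phi(q_l)+\sigma_a^2,$$
$$\alpha_l=\frac{\sigma_\pi^2\mathbf p^{(l-1)}}{\mathbf p^{(l)}},\qquad\beta_l=\frac{\sigma_w^2\mathbf p^{(l-1)}}{q_l},\qquad\gamma_l=\frac{\sigma_v^2\mathrm V\phi(q_l)}{\mathbf p^{(l)}}.$$

Solving for the variances shows that VV realizes every choice of $q_l>0$, $0<\beta_l\le1$ and $\gamma_l>0$ with $\alpha_l+\gamma_l\le1$. Feedforward networks have $\alpha_l=0$. Residual networks realize every such $\alpha_l>0$, even with $\sigma_\pi=1$. We call $F_l$ a *block*.

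**Tangent Kernels.** The inner product of the gradients at $x^{(l)}$ and $x'^{(l)}$ is a positive multiple of
$$B_l(u)=\prod_{j>l}F_j'(g_{j-1}(u)).$$
This is the usual backward recurrence, justified by Yang (2020), together with $\partial_r\mathrm W\phi=\mathrm W\dot\phi$. Up to positive constants, the parameter groups contribute the following *terms*.

| Parameters | Term |
|---|---|
| $a^{(l)}$ | $B_l$ |
| $\Pi^{(l)}$, if trainable | $(1-g_{l-1})B_l$ |
| $V^{(l)}$ | $\big(1-G_{q_l}(\beta_lg_{l-1})\big)B_l$ |
| $b^{(l)}$ | $G_{q_l}'(\beta_lg_{l-1})B_l$ |
| $W^{(l)}$ | $(1-g_{l-1})G_{q_l}'(\beta_lg_{l-1})B_l$ |
| readout | $1$ and $1-g_L$ |

With free learning rates, $K(1-u)$ is an arbitrary nonzero nonnegative combination of these terms. Widths affect only the coefficients: in the standard parametrization, the term of a matrix is multiplied by its fan-in. Optimizing over the coefficients therefore includes all WV.

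The Hermite expansion shows that $\mathrm W\phi$ and $\mathrm W\dot\phi$ have nonnegative power series in the covariance (Daniely et al., 2016). Hence
$$K(\rho)=\sum_{k\ge0}\theta_k\rho^k,\qquad\theta_k\ge0,\qquad K(1)<\infty .$$
For the same reason, each block is an increasing concave map of $[0,1]$ into itself that fixes $0$.

**Definition 4.3.** The *distortion* at layer $l$ is $D_l(u)=u\,g_l'(0)/g_l(u)$. The *normalized gradient explosion* is
$$\Lambda:=D_L(1)=\frac{\prod_{l=1}^L\big(\sigma_\pi^2+\sigma_v^2\sigma_w^2\mathrm V\dot\phi(q_l)\big)}{\mathbf s^{(L)}\big|_{\rho=0}}\ \ge1 .$$

The numerator is the growth of the total squared gradient during backpropagation, written $N^{(0)}\boldsymbol\chi^{(0)}/(N^{(L)}\boldsymbol\chi^{(L)})$ in the notation of DMFT. The denominator is the metric expressivity of two orthogonal inputs. Neither WV nor rescaling $x^{(L)}$ changes $\Lambda$.

## 5 OVERVIEW OF RESULTS AND TECHNIQUES

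Each row of Table 1 specifies a class of networks with a fixed activation. Variances, widths and learning rates are unrestricted. The first row applies to each architecture separately.

*Table 1: Critical dimensions.*

| Activation | Architecture | Depth | $d^*$ |
|---|---|---|---|
| ReLU | feedforward or residual | unrestricted | $3$ |
| sigmoid | feedforward | unrestricted | $4$ |
| sigmoid | residual | unrestricted | $5$ |
| sigmoid | feedforward | fixed $L\ge1$ | $2-2^{1-L}$ |
| sigmoid | residual | fixed $L\ge1$ | $3-2^{2-L}$ |

Throughout this section, $\mu$ is $d$-regular and $m\ge2$.

**Theorem 5.1.** *For each class in Table 1,*
$$\inf\kappa_m\asymp m^{\max(0,\,1-d^*/d)}.$$
*For $d>d^*$, the lower bound remains valid if $\lambda_1$ is replaced by $\lambda_1^\circ$, the largest Rayleigh quotient of $K$ on functions of mean zero.*

The last sentence shows that the obstruction persists after the constant function is projected out.

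**Corollary 5.2.** *Let $\mu$ be uniform on $S^d$, and let $\lambda^{[j]}$ be the eigenvalue on spherical harmonics of degree $j$. For each class in Table 1 and $\ell\ge1$,*
$$\inf\ \max_{j\le\ell}\ \lambda_1/\lambda^{[j]}\asymp\ell^{\max(0,\,d-d^*)} .$$

For sigmoids, every additional layer raises $d^*$. The fixed-depth values tend to $2$ and $3$, however, while the unrestricted values are $4$ and $5$. The last two dimensions require depth that grows with $m$.

**Theorem 5.3.** *Consider a class of unrestricted depth, with $d>d^*$. Put $L_m=m^{1/d}$ for ReLU and $L_m=\log^2m$ for sigmoids. Some network of depth at most $CL_m$ has $\kappa_m\le Cm^{1-d^*/d}$. Conversely, for every $A$ there is $c_A>0$ such that any network with $\kappa_m\le Am^{1-d^*/d}$ has depth at least $c_AL_m$.*

**Theorem 5.4.** *For residual sigmoid networks of unrestricted depth, $d>5$ and $\Lambda_0\ge2$,*
$$\inf_{\Lambda\le\Lambda_0}\kappa_m\asymp\frac{m^{1-1/d}}{\min(\Lambda_0,m^{2/d})^2}.$$

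**Techniques.** To resolve $m$ directions, a kernel needs a peak of radius about $m^{-1/d}$. Its tail feeds the largest eigenvalues and so limits the step size. We show that the fastest attainable tail is $|x-x'|^{-d^*}$, which is integrable at large distances exactly when $d<d^*$.

For sigmoids, the main observation is that $1/F'$ is concave for every block $F$. It follows that a block cannot decorrelate gradients by more than the square of the distortion it creates. Both quantities multiply under composition, so no constant accumulates with depth. Distortion grows at most linearly in $u$, which gives a tail of $u^{-2}\asymp|x-x'|^{-4}$.

A weak residual branch can contribute one more derivative factor without distorting the main path. This gives the fifth power. For ReLU, the square is replaced by the power $3/2$.

## 6 BOUNDS FOR ALL SCHEDULES

From now on, $\nu=d^*/2$.

**Proposition 6.1.** *Every network in a class of Table 1 satisfies, for all real $n\ge2$,*
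$$K(1-1/n)-K(0)\le C\,K'(1/2)\,n^\nu .$$
*For residual sigmoid networks, the bound also holds with $n^{1/2}\min(n,\Lambda)^2$ in place of $n^\nu$, with $C$ independent of depth.*

The next bound makes the dependence on depth explicit. Put $\omega(z)=\log\frac{\sinh(z/2)}{z/2}$, with $\omega(0)=0$. On $[0,\infty)$ this function is increasing, and
$$\omega(z)\le z/2,\qquad\omega(z)\asymp\min(z,z^2).$$
It is convex because $z/2+\omega(z)=\log\int_0^1e^{tz}dt$.

**Proposition 6.2.** *For a network of depth $L$ and $n\ge2$, with $C$ independent of $L$,*
$$\frac{K(1-1/n)}{K(1/2)}\le\begin{cases}CL^3&\text{for ReLU},\\[2pt] Cn^\nu\exp\!\big(-L\,\omega(L^{-1}\log(n/2))\big)&\text{for sigmoids}.\end{cases}$$
*Here $\nu=2$ for feedforward and $\nu=5/2$ for residual sigmoid networks.*

Both propositions are proved in Appendix A.

## 7 OPTIMAL VARIANCE VARIATION

**Proposition 7.1.** *For every $T\ge1$, each class in Table 1 contains a network with*
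$$K(1-u)\asymp(1+Tu)^{-\nu}\qquad(0\le u\le2).$$
*In the unrestricted classes, its depth is $\lceil\sqrt T\rceil$ for ReLU and $O(\log^2(2+T))$ for sigmoids. The residual sigmoid network of depth one can be chosen with $\Lambda\le2$. For $1\le S\le T$, there is also a residual sigmoid network with*
$$K(1-u)\asymp(1+Tu)^{-1/2}(1+Su)^{-2},\qquad\Lambda\le CS .$$

The rest of this section proves the proposition. In each construction, $K$ is the term of $b^{(1)}$, normalized so that $K(1)=1$. All terms are bounded and this one is bounded away from zero. The estimates therefore persist if every other parameter receives a sufficiently small positive learning rate.

### 7.1 RELU

Here $G=G_q$ does not depend on $q$. Take $H=G$ for a feedforward network and $H=(\mathrm{id}+G)/2$ for a residual one. Use $L=\lceil\sqrt T\rceil$ blocks, with $F_1(u)=H(u/2)$ and $F_l=H$ for $l\ge2$.

Put $s_0=u/2$ and $s_{j+1}=H(s_j)$. By Lemma B.2, $H(s)=s(1-\delta(s))$ on $[0,1]$, where $\delta(s)\asymp\sqrt s$ and $\delta\le1/2$. Thus $s_{j+1}^{-1/2}-s_j^{-1/2}\asymp1$, and so $s_0/s_L\asymp1+L^2u$. The same lemma gives
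$$\prod_{j<L}H'(s_j)\asymp(1+Tu)^{-3/2}.$$
The kernel differs from this product by the factor $G'(s_0)/H'(s_0)\in[1/2,2]$.

### 7.2 TANH AND OTHER SIGMOIDS

**A near-critical chain.** Take $H=G_1/G_1'(0)$ in the feedforward case and $H=(\mathrm{id}+G_1)/(1+G_1'(0))$ in the residual case. By Lemma B.1(d), $(1+\varepsilon)H$ is an admissible block for small $\varepsilon$, and $h:=-H''(0)/2$ is positive. Taylor expansion gives, for all sufficiently small $s>0$,
$$\frac h2\le\frac1{H(s)}-\frac1s\le2h,\qquad H'(s)=\Big(\frac{H(s)}s\Big)^2e^{O(s^2)}.\tag{2}$$

Given $S\ge1$, fix a small constant $\varepsilon_0$ and set
$$\varepsilon=\frac{\varepsilon_0}{\log(2+S)},\qquad n=\Big\lceil\frac{\log(1+S)}{\log(1+\varepsilon)}\Big\rceil .$$
Then $n=O(\log^2(2+S))$, $n\varepsilon^2=O(1)$ and $S\le(1+\varepsilon)^n-1\le3S$.

Let $s_0=\varepsilon u$ and $s_{j+1}=(1+\varepsilon)H(s_j)$. By induction using (2), $s_j\le\varepsilon\max(2,2/h)$, so (2) applies at every step. Telescoping $(1+\varepsilon)^j/s_j$ gives
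$$\frac{(1+\varepsilon)^ns_0}{s_n}=1+s_0\sum_{j<n}(1+\varepsilon)^j\Big(\frac1{H(s_j)}-\frac1{s_j}\Big)\asymp1+Su .\tag{3}$$
The left side equals $\prod_{j<n}s_j/H(s_j)$. Since $\sum_js_j^2=O(1)$, the second part of (2) yields
$$\prod_{j<n}H'(s_j)\asymp(1+Su)^{-2}.\tag{4}$$

**Feedforward networks.** Use this chain with $S=T$, taking $\beta_1=\varepsilon$ to produce $s_0$. The kernel is the product in (4).

**Residual networks.** Precede the chain by the block
$$F_1(u)=\varepsilon u+\gamma G_T(u/2).$$
Its branch has inner variance $T$ and a small outer variance. As $\gamma\downarrow0$, the kernel converges uniformly to the positive function
$$\frac{G_T'(u/2)}{G_T'(0)}\prod_{j<n}H'(s_j)\asymp(1+Tu)^{-1/2}(1+Su)^{-2},$$
where we used Lemma B.1(d). Also, $\Lambda$ converges to the value of (3) at $u=1$. A sufficiently small $\gamma>0$ therefore works. Taking $S=T$ gives $\nu=5/2$.

**Fixed depth.** For a feedforward network, use the decaying schedule
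$$q_l=T^{2^{1-l}},\qquad\gamma_l=1,\qquad\beta_1=1/2,\qquad\beta_l=1\ \ (l\ge2).$$
Put $s_0=u/2$ and $s_l=G_{q_l}(s_{l-1})$. Lemma B.1(d) gives $1+q_{l+1}s_l\asymp(1+q_ls_{l-1})^{1/2}$. Hence
$$K(1-u)\asymp\prod_{l=1}^L(1+q_ls_{l-1})^{-1/2}\asymp(1+Tu)^{-(1-2^{-L})}.$$

For a residual network, start with $F_1(u)=u/2+\gamma G_T(u/2)$. Follow it by $L-1$ blocks with inner variances $T,T^{1/2},\dots$ and with $\beta_l=1$, $\alpha_l=\gamma$, $\gamma_l=1-\gamma$. As $\gamma\downarrow0$, the kernel converges uniformly to a function comparable to
$$(1+Tu)^{-1/2}(1+Tu)^{-(1-2^{1-L})}.$$
For $L=1$ we also have $\Lambda\to1$. This completes the proof of Proposition 7.1. ∎

**Discussion.** The finiteness of $d^*$ depends on the activation. For $\phi=\sin$, a single block with $q=T$ and $\beta=1/2$ has $K(1-u)\asymp e^{-Tu/2}$. Then $\lambda_1\le CT^{-d/2}$, and Lemma B.5 gives $\kappa_m=O(1)$ in every dimension for a suitable $T\asymp m^{2/d}$.

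## 8 CONCLUSION

VV and WV remove the gradient growth laws once attached to an architecture, but in the lazy regime they leave its critical dimension intact. For the classes studied here, that number determines the optimal population training time on regular data. Reaching the optimum with a residual tanh network in dimension $d>5$ requires normalized gradient explosion of order at least $m^{2/d}$. This gives a precise sense in which explosion helps. It does not explain the particular ReLU experiment in DMFT.

**Open Problems.** How wide must a network be to realize these schedules? What are the critical dimensions for GELU, for deeper residual branches and for attention? Can feature learning beat the lower bounds?

## REFERENCES

N. Agarwal, P. Awasthi, and S. Kale. A deep conditioning treatment of neural networks. *ALT*, 2021.

D. Andrews and C. Mallows. Scale mixtures of normal distributions. *J. Roy. Statist. Soc. B*, 1974.

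Anonymous. Deep mean field theory: Layerwise variance and width variation as methods to control gradient explosion. Double-blind submission, 2018.

K. Athreya and P. Ney. *Branching Processes*. Springer, 1972.

D. Azevedo and V. Menegatto. Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere. *J. Approx. Theory*, 2014.

R. Basri, D. Jacobs, Y. Kasten, and S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.

Y. Belfer, A. Geifman, M. Galun, and R. Basri. Spectral analysis of the neural tangent kernel for deep residual networks. *JMLR*, 2024.

A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.

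S. Hayou, A. Doucet, and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet, and J. Rousseau. Stable ResNet. *AISTATS*, 2021.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel. *NeurIPS*, 2018.

T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*, 2022.

J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.

M. Murray, H. Jin, B. Bowman, and G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. *ICLR*, 2023.

G. Philipp and J. Carbonell. The nonlinearity coefficient. arXiv preprint, 2018.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

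N. Rahaman et al. On the spectral bias of neural networks. *ICML*, 2019.

S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.

D. Singer. Stable orbits and bifurcation of maps of the interval. *SIAM J. Appl. Math.*, 1978.

L. Stefanski. A normal scale mixture representation of the logistic distribution. *Statist. Probab. Lett.*, 1991.

M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. *NeurIPS*, 2020.

C. Williams. Computing with infinite networks. *NeurIPS*, 1997.

L. Xiao, J. Pennington, and S. Schoenholz. Disentangling trainability and generalization in deep neural networks. *ICML*, 2020.

G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv preprint, 2020.

G. Yang and E. Littwin. Tensor programs IIb. *ICML*, 2021.

G. Yang and H. Salman. A fine-grained spectral perspective on neural networks. arXiv preprint, 2019.

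G. Yang and S. Schoenholz. Mean field residual networks: On the edge of chaos. *NeurIPS*, 2017.

# Appendices

## A MAIN THEOREMS

**Growth notation.** For functions $f\ge0$ and $\Phi>0$ on $(0,1/2]$, write $f\prec\Phi$ if
$$\frac{f(u)}{\Phi(u)}\le C\,\frac{f(u')}{\Phi(u')}\qquad\text{whenever }u\le u'.$$
Thus $f$ grows no faster than $\Phi$ as $u$ decreases. A nondecreasing $f$ satisfies $f\prec1$. Boundedly many such relations can be multiplied or chained. Arbitrarily many relations with the same right side and constant can be summed.

Write $e[f]=-uf'/f$. This quantity is additive over products.

### A.1 Proof of Proposition 6.1

Every term has the form $\vartheta=PQB_l$, where

- $P$ is $1$, $1-g_j$ or $1-G(\beta g_j)$, for some $j\le l$;
- $Q$ is $1$ or $G'(\beta g_{l-1})$.

We suppress the layer indices on $G$ and $\beta$. In a feedforward network, $G'(\beta g_{l-1})B_l$ is a multiple of $B_{l-1}$, so we may take $Q=1$ and $l\ge0$. In a residual network, $l\ge1$.

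Blocks are increasing and concave and fix $0$. Hence $D_l/D_j$ is nondecreasing for $j\le l$, and $D_l/u$ is nonincreasing. Therefore
$$1\prec D_j^{-1}\prec D_l^{-1}\prec u^{-1},\qquad g_l^{-1}\prec u^{-1}.\tag{5}$$

The quantities $e[Q]$ and $e[B_l]$ are sums of nonnegative multiples of functions of the form
$$\frac{E_j}{\alpha+\gamma\beta G'(\beta g_j)},\qquad E_j:=-G''(\beta g_j)\,ug_j' .$$
The denominator is nonincreasing, so each summand is $\prec E_j$. Similarly, a nonconstant $P$ satisfies $e[P]\prec-uP'$.

In each case we find $\Phi$ with $\vartheta\prec\Phi$ and $e[\vartheta]\prec\Phi$.

**Sigmoids, unrestricted depth.** Since $\omega\ge0$, Lemma B.1(c) shows that $F'(s)(s/F(s))^2$ is nondecreasing for every block. By the chain rule, $g_j'D_j^2$ and $B_l(D_L/D_l)^2$ are nondecreasing. Thus, with constant one,
$$g_j'\prec D_j^{-2},\qquad B_l\prec(D_l/D_L)^2 .\tag{6}$$

For $0<\beta\le1$, put $Y(y)=1/(\beta g_j(1/y))$ on $[1,\infty)$. Its derivative is a constant multiple of $(g_j'D_j^2)(1/y)$, so $Y$ is concave. Since $Y(1)\ge1$, the ratio $(Y(y)-1)/(y-1)$ is nonincreasing. Equivalently, $(1-\beta g_j)D_j/(1-u)$ is nondecreasing in $u$. Together with Lemma B.1(a), this gives
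$$1-\beta g_j\prec D_j^{-1},\qquad P\prec D_l^{-1}.\tag{7}$$

Lemma B.1(b) and (5) give
$$G'(\beta g_j)\prec g_j^{-1/2}\prec u^{-1/2}.\tag{8}$$
Consequently $PB_l\prec D_L^{-2}$ and $Q\prec u^{-1/2}$.

By (6) and (8), $-uP'\prec D_L^{-2}$. Since $g_j$ is a multiple of $u/D_j$, Lemma B.1(b), (6) and (7) also give
$$E_j\prec(1-\beta g_j)\,g_j^{-3/2}\,ug_j'\prec u^{-1/2}D_j^{-3/2}.$$

We may therefore take $\Phi=u^{-2}$ for feedforward networks and $\Phi=u^{-1/2}D_L^{-2}$ for residual networks. In the residual case, $D_L/u$ is nonincreasing and $1\le D_L\le\Lambda$, so
$$\Phi(1/n)/\Phi(1/2)\le n^{1/2}\min(n,\Lambda)^2 .$$

**Sigmoids, fixed depth.** Lemma B.1(a) gives $1-F(s)\ge\frac2\pi(1-s)$ for every block. Hence $P\asymp1$ and $1-\beta g_j\asymp1$ on $(0,1/2]$.

By Lemma B.1(b), $ug_j'\asymp g_j$, and $g_L/g_l^{\,2^{l-L}}$ is nondecreasing. Thus
$$B_l=g_L'/g_l'\asymp g_L/g_l\prec u^{-(1-2^{l-L})}.$$
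Also $-uP'\asymp1-P\prec1$ and $E_j\prec g_j^{-1/2}\prec u^{-1/2}$.

For feedforward networks, $l\ge0$ and $Q=1$ allow $\Phi=u^{-(1-2^{-L})}$. For residual networks, $l\ge1$ and (8) allow $\Phi=u^{-(3/2-2^{1-L})}$.

**ReLU.** Here $g_j\le u$, so $P$ and $Q$ lie in $[1/2,1]$. Lemma B.2 gives
$$B_l\prec(D_l/D_L)^{3/2}\prec u^{-3/2},\qquad g_j'\prec u^{-3/2}.$$
It follows that $-uP'\prec u^{-3/2}$. Since $-G''(s)\asymp s^{-1/2}$ on $(0,1]$, we also have $E_j\prec u^{-1}$. We may take $\Phi=u^{-3/2}$.

**Conclusion.** In every case, $\sqrt u\,\Phi(u)$ is nonincreasing. Apply Lemma B.3 to each term and sum, obtaining
$$K(1-u)-K(1/2)\le C\,K'(1/2)\,\Phi(u)/\Phi(1/2).$$
Convexity gives $K(1/2)-K(0)\le K'(1/2)/2$, which finishes the proof. ∎

### A.2 Proof of Proposition 6.2

For ReLU, Lemma B.2 bounds the ratio $\vartheta(0)/\vartheta(1/2)$ for every term by $CD_L(1/2)^{3/2}\le CL^3$.

For a sigmoid, consider a term $PQB_l$. Put $u=1/n$ and
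$$y=\log(n/2),\qquad X=\log\frac{B_l(u)}{B_l(1/2)},\qquad Z=\log\frac{D_l(1/2)}{D_l(u)}\ge0.$$
Sum Lemma B.1(c) over the blocks after $l$. Pad the sum with zeros to $L$ summands and apply Jensen's inequality. This gives
$$Z+X/2+L\omega(X/L)\le\log\frac{D_L(1/2)}{D_L(u)}\le y.$$

If $X\le y$, then $Z+X\le3y/2\le2y-L\omega(y/L)$. Otherwise $y<X\le2y$, and again $Z+X\le2y-L\omega(y/L)$.

By (7), the ratio of the values of $PB_l$ at $u$ and at $1/2$ is at most $Ce^{Z+X}$. In a residual network, $Q$ contributes a further factor of at most $C\sqrt n$. Summing over terms proves the claim. ∎

### A.3 Proof of Theorem 5.1

**Lower bound.** For $d\le2\nu$, we have $\kappa_m\ge1$. For $d>2\nu$, apply Lemma B.4(a) to $K-K(0)$, using Proposition 6.1. Adding a constant kernel is a rank-one perturbation, so
$$\lambda_m(K)\le\lambda_{m-1}(K-K(0))\le C\,K'(1/2)\,m^{2\nu/d-1}.$$
Lemma B.4(b) gives $\lambda_1\ge\lambda_1^\circ\ge cK'(1/2)$.

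**Upper bound for $d>2\nu$.** Take the kernel of Proposition 7.1 with $T=C_0m^{2/d}$, for a large constant $C_0$. Lemma B.5 gives $\lambda_m\ge c/m$. By the Schur test and regularity,
$$\lambda_1\le CT^{-\nu}\sup_{x\in\operatorname{supp}\mu}\int|x-y|^{-2\nu}d\mu(y)\le CT^{-\nu}.$$
Hence $\kappa_m\le Cm^{1-2\nu/d}$.

**Upper bound for $d\le2\nu$.** Fix $m$ and let $T\to\infty$. For every $x$ in the support, regularity gives
$$\int K(x\cdot y)\,d\mu(y)\asymp I(T):=\int_0^2(1+Tr^2)^{-\nu}r^{d-1}dr .$$
Thus $\lambda_1\le CI(T)$. Since $d\le2\nu$, we have $T^\nu I(T)\to\infty$.

Choose $m$ balls $B(x_i,2r)$ centered in the support and at positive distances from each other. Form the matrix of $K$ on their normalized indicator functions. Its off-diagonal entries are $O(T^{-\nu})$, with a constant depending on the balls.

For a support point $x\in B(x_i,r)$, all but $O(T^{-\nu})$ of the integral above comes from $B(x_i,2r)$. These two balls have comparable measure. Each diagonal entry is therefore at least $cI(T)$ for large $T$, with $c$ independent of $m$. The min-max principle gives $\limsup_{T\to\infty}\kappa_m\le C$. ∎

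### A.4 Proof of Corollary 5.2

For the kernel $\rho^k$ on $S^d$, the eigenvalue at degree $j$ vanishes unless $k-j$ is even and nonnegative. In that case, the eigenvalue at degree $j+2$ equals it times $(k-j)/(k+j+d+1)$ (Azevedo and Menegatto, 2014). Hence $\lambda^{[j]}\ge\lambda^{[j+2]}$ for every tangent kernel.

Counting multiplicities gives $\lambda^{[\ell]}\le\lambda_m$ for some $m\asymp\ell^d$. Theorem 5.1 now gives the lower bound.

For the upper bound with $d>2\nu$, let $m$ exceed by one the dimension of the harmonics of degree at most $\ell$. Take $T=C_0m^{2/d}$ in Proposition 7.1. Since $K(-\rho)\le CT^{-1/2}$ for $\rho\ge0$, the even and odd parts of $K$ each satisfy the hypotheses of Lemma B.5 when $C_0$ is large.

Each parity therefore has a degree greater than $\ell$ whose eigenvalue is at least $c/m$. By monotonicity, the same bound holds at all degrees up to $\ell$. As before, $\lambda_1\le CT^{-\nu}$.

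For $d\le2\nu$, the probability measure proportional to $K(x\cdot y)d\mu(y)$ concentrates at $y=x$ as $T\to\infty$. Since $K>0$, we have $\lambda_1=\lambda^{[0]}$, and $\lambda^{[j]}/\lambda^{[0]}\to1$ for each $j$. ∎

### A.5 Proof of Theorem 5.3

The networks used in Section A.3 have the required depth by Proposition 7.1. Conversely, Proposition 6.2 and Lemma B.4 give
$$\kappa_m\ge\begin{cases}c\,m/L^3&\text{for ReLU},\\[2pt] c\,m^{1-d^*/d}\exp\!\Big(L\,\omega\big(\tfrac{2\log m}{dL}\big)\Big)&\text{for sigmoids}.\end{cases}$$

The first bound forces $L\ge c_Am^{1/d}$. The second forces $\min(\log m,\,L^{-1}\log^2m)\le C_A$, and hence $L\ge c_A\log^2m$ for large $m$. Decreasing $c_A$ covers the remaining $m$. ∎

### A.6 Proof of Theorem 5.4

For the lower bound, repeat Section A.3 with the bound $n^{1/2}\min(n,\Lambda_0)^2$ from Proposition 6.1. Its ratio to $n^{5/2}$ is nonincreasing, so Lemma B.4(a) applies when $d>5$.

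For the upper bound, let $C_1$ be the constant in the estimate $\Lambda\le C_1S$ of Proposition 7.1, and take $T=C_0m^{2/d}$. If $\Lambda_0<C_1$, use the network of depth one. It has $\Lambda\le2$ and $\kappa_m\le Cm^{1-1/d}$.

Otherwise, take $S=\min(T,\Lambda_0/C_1)$. Lemma B.5 gives $\lambda_m\ge c/m$. Since $d>5$, the Schur test gives $\lambda_1\le CT^{-1/2}S^{-2}$. The ratio has the stated order. ∎

## B LEMMAS

**Lemma B.1 (sigmoid blocks).** *Let $\phi$ be a sigmoid and $F$ a block. On $[0,1]$, the following hold.*

*(a)* $\frac2\pi(1-s)\le1-G_q(s)\le1-s$.

*(b) The functions $\sqrt s\,G_q'(s)$ and $-s^{3/2}G_q''(s)/(1-s)$ are nondecreasing for $s<1$. Also, $F(s)/2\le sF'(s)\le F(s)$.*

*(c) If $0<s<s'\le1$ and $z=\log(F'(s)/F'(s'))$, then*
$$\log\frac{F(s)/s}{F(s')/s'}\ge\frac z2+\omega(z).$$

*(d) For $q\ge1$,*
$$G_q'(s)\asymp\sqrt q\,(1+qs)^{-1/2},\qquad G_q(s)\asymp\sqrt q\,s\,(1+qs)^{-1/2}.$$
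*Moreover, $G_1$ is smooth, $G_1'(0)>1$ and $G_1''(0)<0$.*

*Proof.* Let $\xi'$ be an independent copy of $\xi$, and put $t=q/\sqrt{(q+\xi^2)(q+\xi'^2)}\in(0,1)$. The Gaussian arcsine formula (Williams, 1997) gives
$$1-G_q(s)=\frac{\mathrm E\arcsin(t(1-s))}{\mathrm E\arcsin t},\qquad G_q'(s)=\frac{\mathrm E\,t\,R_t(s)^{-1/2}}{\mathrm E\arcsin t},\tag{9}$$
where $R_t(s)=1-t^2(1-s)^2$ is positive and concave.

(a) For $0\le r\le1$, we have $\frac2\pi r\arcsin t\le tr\le\arcsin(tr)\le r\arcsin t$.

(b) Concavity makes $R_t(s)/s$ nonincreasing. The two monotonicity claims follow from (9) and its derivative. Integrating the first gives $G_q(s)\le2sG_q'(s)$, and this inequality passes to $F$. The bound $sF'(s)\le F(s)$ follows from concavity.

(c) By (1) and (9), $F'=\int\varphi^{-1}dM(\varphi)$ for a finite positive measure $M$ on positive concave functions. The skip connection corresponds to a constant $\varphi$. By Cauchy–Schwarz,
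$$\frac1{F'(s)}=\inf\Big\{\int a(\varphi)^2\varphi(s)\,dM(\varphi):\ \int a\,dM=1\Big\}.$$
This is an infimum of concave functions, so $1/F'$ is concave. It is also nondecreasing.

Let $A$ be the affine function that agrees with $1/F'$ at $s$ and $s'$. Then $0<1/F'\le A$ on $[0,s]$, and $1/F'\ge A$ on $[s,s']$. Consequently
$$\frac{F(s')}{F(s)}=1+\frac{\int_s^{s'}F'}{\int_0^sF'}\le\frac{\int_0^{s'}A^{-1}}{\int_0^sA^{-1}} .$$

If $A$ is constant, then $z=0$ and the claim follows. Otherwise $A(r)$ is a positive multiple of $1+kr$ for some $k>0$. Put $y=\log(1+ks)$, so that $\log(1+ks')=y+z$. Then
$$\frac{F(s')}{F(s)}\le\frac{y+z}y,\qquad\frac{s'}s=\frac{e^{y+z}-1}{e^y-1}.$$

The function $f(z)=\log((e^z-1)/z)=z/2+\omega(z)$ is convex with $f(0)=0$. The left side of (c) is therefore at least $f(y+z)-f(y)\ge f(z)$.

(d) For $q\ge1$, we have $\mathrm V\phi(q)\asymp1$. Hence (9) gives
$$G_q'(s)\asymp\sqrt q\;\mathrm E\big(qs(2-s)+\xi^2+\xi'^2+\xi^2\xi'^2/q\big)^{-1/2}.$$
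The expectation is at most $\min((qs)^{-1/2},\mathrm E\xi^{-1})$. Restricting it to a fixed event of positive probability on which $\xi$ and $\xi'$ are bounded gives the matching lower bound. The estimate for $G_q$ then follows from (b).

For $q=1$, we have $R_t\ge\xi^2/(1+\xi^2)$. The negative moments of $\xi$ thus justify repeated differentiation in (9), which gives $G_1''<0$ on $[0,1)$. Since $G_1(0)=0$ and $G_1(1)=1$, it follows that $G_1'(0)>1$. ∎

**Lemma B.2 (ReLU blocks).** *For ReLU, $G'(s)=1-\arccos(1-s)/\pi$. On $(0,1]$, we have $1-G(s)/s\asymp\sqrt s$ and $1-G(s)/s\le1/2$. Every composition $H$ of blocks satisfies, with absolute constants,*
$$\frac{H'(s)}{H'(0)}\asymp\Big(\frac{H(s)}{H'(0)s}\Big)^{3/2}\qquad(0<s\le1).$$
*Also, $D_L(u)\le CL^2$ for $u\le1$.*

*Proof.* The formula for $G'$ is the arc-cosine kernel (Cho and Saul, 2009). Put $J(s)=\arccos(1-s)/\pi$ and $\bar J(s)=s^{-1}\int_0^sJ$. Both are at most $1/2$ and comparable to $\sqrt s$. Since $J(s)=\sqrt{2s}/\pi+O(s^{3/2})$, we have $J-\frac32\bar J=O(s^{3/2})$.

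A block has $F'(0)=\alpha+\gamma\beta\le1$. With $t=\gamma\beta/F'(0)$ and $\delta=t\bar J(\beta s)$,
$$F(s)=F'(0)s(1-\delta),\qquad F'(s)=F'(0)\big(1-tJ(\beta s)\big).$$
Expanding the logarithms gives
$$\Big|\log\big(1-tJ(\beta s)\big)-\tfrac32\log(1-\delta)\Big|\le Ct\beta s\le C\delta\sqrt s .$$

Along a composition, $s_{j+1}\le(1-\delta_j)s_j$. Therefore
$$\sum_j\delta_j\sqrt{s_j}\le2\sum_j\big(\sqrt{s_j}-\sqrt{s_{j+1}}\big)\le2.$$
The total logarithmic error is bounded, which proves the comparison.

Finally, take $s_j=g_j(u)$. Then $s_j\le1/D_j$, so $\delta_j\le CD_j^{-1/2}$. Hence
$$\sqrt{D_{j+1}}=\sqrt{D_j}\,(1-\delta_j)^{-1/2}\le\sqrt{D_j}+C,$$
and $D_L\le CL^2$. ∎

**Lemma B.3.** *Let $\vartheta$ be positive, nonincreasing and $C^1$ on $(0,1/2]$. Let $\Phi$ be positive and continuous, with $\sqrt u\,\Phi(u)$ nonincreasing. If $\vartheta\prec\Phi$ and $e[\vartheta]\prec\Phi$, then*
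$$\vartheta(u)-\vartheta(1/2)\le C\,|\vartheta'(1/2)|\,\Phi(u)/\Phi(1/2).$$

*Proof.* Normalize so that $\vartheta(1/2)=\Phi(1/2)=1$, and put $\epsilon=e[\vartheta](1/2)=|\vartheta'(1/2)|/2$. Integration gives
$$\log\vartheta(u)\le C\epsilon\int_u^{1/2}\Phi(v)\frac{dv}v\le2C\epsilon\,\Phi(u).$$
This proves the claim when $\epsilon\Phi(u)\le1$. If $\epsilon\ge1$, the claim follows directly from $\vartheta\prec\Phi$.

In the remaining case, choose $u_0\in(u,1/2)$ with $\epsilon\Phi(u_0)=1$. Then $\vartheta(u_0)\le e^{2C}$, and
$$\vartheta(u)\le C\vartheta(u_0)\frac{\Phi(u)}{\Phi(u_0)}\le Ce^{2C}\epsilon\,\Phi(u).$$
∎

**Lemma B.4.** *Let $\mu$ be $d$-regular, and let $K(\rho)=\sum_k\theta_k\rho^k$ have nonnegative summable coefficients.*

*(a) Suppose $K(1-1/n)\le\Psi(n)$ for all real $n\ge2$, where $\Psi(n)/n^\nu$ is nonincreasing for some $\nu<d/2$. Then for all $m\ge1$, with $C$ also depending on $\nu$,*
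$$\lambda_m\le C\,\Psi(2m^{2/d})/m .$$

*(b) We have $\lambda_1\ge cK(1/2)$ and $\lambda_1^\circ\ge cK'(1/2)$.*

*Proof.* (a) Since $(1-1/n)^n\ge1/4$, we have $\sum_{k\le n}\theta_k\le4\Psi(n)$.

Each kernel $(x\cdot y)^k$ is positive semidefinite with trace one. For $k\ge1$, its operator norm is at most $Ck^{-d/2}$. This follows from the Schur test, regularity and
$$|x\cdot y|^k\le e^{-k|x-y|^2/2}+e^{-k|x+y|^2/2}.$$
Upper regularity applies at the center $-x$ as well, after doubling the radius.

Split the series at $n=2m^{2/d}$. The part with $k\le n$ has trace at most $4\Psi(n)$, so its $m$-th eigenvalue is at most $4\Psi(n)/m$. The rest has norm at most
$$C\sum_{i\ge0}(2^in)^{-d/2}\Psi(2^{i+1}n)\le Cn^{-d/2}\Psi(n).$$
Weyl's inequality gives the claim.

(b) Any two points of a ball of radius $1/2$ have $\rho\ge1/2$. Testing with the indicator of such a ball centered in the support gives the first bound.

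By regularity, the support contains two points at some distance $r\in[c,1/2]$. Let $E,E'$ be the balls of radius $r/8$ around them, and put
$$f=\mathbf 1_E/\mu(E)-\mathbf 1_{E'}/\mu(E').$$
This function has mean zero and $\|f\|^2\le C$. Pairs within one ball have $u\le r^2/32$. Pairs in different balls have $9r^2/32\le u\le1/2$. Since $K$ is increasing and convex on $[0,1]$,
$$\langle f,Kf\rangle\ge2\big(K(1-r^2/32)-K(1-9r^2/32)\big)\ge\tfrac12r^2K'(1/2).$$
∎

**Lemma B.5.** *Let $\mu$ and $K$ be as in Lemma B.4. Suppose that for some $a>0$ and $T\ge2$,*
$$K(1-u)\ge a\quad(0\le u\le2/T),\qquad K(1-u)\le a^{-1}(1+Tu)^{-1/2}\quad(0\le u\le1).$$
*There is $c>0$, depending only on $a$, $d$ and $C_\mu$, such that $\lambda_m\ge cT^{-d/2}$ whenever $1\le m\le cT^{d/2}$.*

*Proof.* By decreasing $c$, we may assume that $T$ exceeds any given constant. Choose $\delta>0$ with $4a^{-1}\sqrt\delta\le a/2$. Then
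$$\sum_{k\le\delta T}\theta_k\le4K\big(1-1/(\delta T)\big)\le a/2 .$$

Let $K_>(\rho)=\sum_{k>\delta T}\theta_k\rho^k$. The difference $K-K_>$ is positive semidefinite. Also,
$$K_>(1-u)\ge a/2\quad(u\le2/T),\qquad0\le K_>(1-u)\le a^{-1}e^{-\delta Tu}\quad(u\le1).$$

Put $r=T^{-1/2}$ and fix a large constant $R\ge4$. Inside a ball of radius $1/4$ centered in the support, choose a maximal $Rr$-separated set of support points $x_i$. Regularity shows that it has at least $c(Rr)^{-d}$ elements. It also shows that at most $Cj^d$ of them lie within distance $jRr$ of any one.

Form the matrix of $K_>$ on the normalized indicators of the disjoint balls $B(x_i,r)$. Its diagonal entries are at least $ar^d/(2C_\mu)$. Points in different balls are at distance between $|x_i-x_j|/2$ and $1$. Each off-diagonal row sum is therefore at most
$$Ca^{-1}r^d\sum_{j\ge1}(j+1)^de^{-\delta R^2j^2/8}.$$

For $R$ large enough, this is at most half the lower bound on the diagonal. Gershgorin's theorem and the min-max principle complete the proof. ∎
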